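\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\Ave}{Ave}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Inequality for Distances between\\ Independent Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0<\alpha\le2$ and $\|x\|_\alpha^\alpha=\tr|x|^\alpha$. For independent random matrices
$X,Y$ and their independent copies $X',Y'$ we establish the inequality
$$
 \E\|X-X'\|_\alpha^\alpha+\E\|Y-Y'\|_\alpha^\alpha\le 2^{2-\alpha/2}\,\E\|X-Y\|_\alpha^\alpha .
$$
No smaller constant works in all dimensions. For the trace norm the constant equals $2\sqrt2$,
which answers a question of Naor and Oleszkiewicz. The inequality extends to Thorin--Bernstein
functions. The method also gives the exact distortion of the graphs $K_{n,n}$ in the Schatten
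classes of order $1\le\alpha\le2$, and a sharp dimension-free spectral gap inequality for
matrix-valued functions of finite reversible Markov chains.
\end{abstract}

\section{Introduction}

Fix $\alpha\in(0,2]$. Two i.i.d.\ real random variables $X,Y$ always satisfy
\begin{equation}\label{e1}
  \E|X-Y|^\alpha\le\E|X+Y|^\alpha .
\end{equation}
Lifshits and Tyurin \cite{LT} derived this from the existence of bifractional Brownian motion and
extended it to Bernstein functions. It had been found earlier by Buja, Logan, Reeds and Shepp
\cite{BLRS}; see also \cite{LST}. Inequality (\ref{e1}) is a special case of
\begin{equation}\label{e2}
  \E|X-X'|^\alpha+\E|Y-Y'|^\alpha\le 2\,\E|X-Y|^\alpha ,
\end{equation}
where $X$ and $Y$ are independent but may have different laws. Here and below a prime denotes a
copy that is independent of everything else. By integration, (\ref{e2}) passes to $L_\alpha$.
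In this form it goes back to Enflo's work on generalized roundness \cite{E}.

What remains of (\ref{e1}) and (\ref{e2}) when numbers are replaced by matrices? Write
$|x|=(x^*x)^{1/2}$, and let $S_\alpha$ be the Schatten class of compact operators on $\ell_2$ with
$\|x\|_\alpha^\alpha=\tr|x|^\alpha<\infty$. We look for the least $r_\alpha$ such that
\begin{equation}\label{e3}
  \E\|X-X'\|_\alpha^\alpha+\E\|Y-Y'\|_\alpha^\alpha\le r_\alpha\,\E\|X-Y\|_\alpha^\alpha
\end{equation}
for all independent random elements $X,Y$ of $S_\alpha$.

This problem was raised by Naor and Oleszkiewicz \cite[Question 1.4]{NO}. Their interpolation
theorem gives $r_\alpha\le2^{3-\alpha}$ for $1\le\alpha\le2$. For the trace class this is
$r_1\le4$, a bound that the triangle inequality gives in every normed space. They deduced
$r_1\ge2\sqrt2$ from a construction of Bri\"et, Regev and Saket \cite{BRS}. They asked for the
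value of $r_1$ and, failing that, whether $r_1<4$.

We show that $r_\alpha=2^{2-\alpha/2}$ for all $\alpha\in(0,2]$. Two ideas of \cite{LT} remain
useful: a power can be decomposed into elementary Bernstein functions, and the inequality can be
read off from a Gaussian process. For $\alpha<2$, however, no Gaussian process on $S_\alpha$ has
increments of variance $\|x-y\|_\alpha^\alpha$. We use a process with smaller increments, adjusted
at every scale to the laws of $X$ and $Y$.

\section{Main result}

\begin{theorem}\label{t1}
Let $0<\alpha\le2$, and let $X,Y$ be independent random elements of $S_\alpha$. Then, with infinite
values allowed,
$$
 \E\|X-X'\|_\alpha^\alpha+\E\|Y-Y'\|_\alpha^\alpha\le 2^{2-\alpha/2}\,\E\|X-Y\|_\alpha^\alpha .
$$
The constant cannot be decreased, even for real symmetric matrices of unrestricted size.
\end{theorem}

The proof takes place in the cone of positive definite matrices. For two such matrices $a,b$ of
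order $N$, and for $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\Re\zeta\ge0$, put
$$
 D_\zeta(a,b)=\log\left|\det\frac{a+\zeta b}{1+\zeta}\right|-\frac12\log\det a-\frac12\log\det b .
$$
This quantity does not change under a congruence $(a,b)\mapsto(hah^*,hbh^*)$ with invertible $h$.
The function $D_1$ is the S-divergence studied by Sra \cite{S}. Virosztek \cite{V} obtained another
metric inequality by integrating it over a parameter. We also put
$$
 L(a)=\tr\log\cosh(\log a),\qquad T_a=\tanh(\log a),
$$
and
$$
 k(a,b)=\frac12\int_0^\infty\tr\left(e^{-ta}-e^{-tb}\right)^2\frac{dt}t=\|\Phi(a)-\Phi(b)\|^2 .
$$
Here $\Phi(a)$ is the function $t\mapsto e^{-ta}-e^{-t}$, viewed as an element of the real Hilbert
space of square integrable Hermitian-valued functions on $((0,\infty),dt/2t)$.

Thus $k$ is the variance of the increments of a Gaussian process. It is a matrix version, with
$K=0$, of the process $\int_0^\infty(1-e^{-ta})t^{-(1+K)/2}dW_t$ that Lei and Nualart \cite{LN}
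added to bifractional Brownian motion in order to obtain a fractional one. Unlike $D_\zeta$, the
functions $L$ and $k$ do change under congruences, and we shall use this freedom.

\begin{lemma}\label{l1}
For all positive definite $a,b$ we have $k(a,b)\le D_1(a,b)$.
\end{lemma}

\begin{proof}
Frullani's formula $\log s=\int_0^\infty(e^{-t}-e^{-st})\,dt/t$ gives
$$
 D_1(a,b)=\frac12\int_0^\infty\tr\left(e^{-2ta}+e^{-2tb}-2e^{-t(a+b)}\right)\frac{dt}t .
$$
Now apply the Golden--Thompson inequality: $\tr e^{u+v}\le\tr(e^ue^v)$ for Hermitian $u,v$
\cite[Section IX.3]{B}.
\end{proof}

The next lemma is a matrix form of the hyperbolic law of cosines. Theorem \ref{t1} needs only the
case $\zeta=i$.

\begin{lemma}\label{l2}
Let $|\zeta|=1$ and $\kappa=\Re\zeta\ge0$. Then
$$
 2D_\zeta(a,b)\le L(a)+L(b)-\frac1{1+\kappa}\,
 \tr\left(T_aT_b+\frac\kappa2\,(T_a^2+T_b^2)\right).
$$
\end{lemma}

\begin{proof}
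Put $c_a=(1+a^2)^{-1/2}$, $s_a=ac_a$ and $R_a=2s_ac_a=(\cosh\log a)^{-1}$. Then
$$
 2s_a^2=1+T_a,\qquad 2c_a^2=1-T_a,\qquad R_a^2=1-T_a^2 .
$$
Consider the matrix
$$
 W=\frac2{1+\zeta}\,c_a(a+\zeta b)c_b=\frac2{1+\zeta}\,(s_ac_b+\zeta c_as_b).
$$
The first expression shows that
$$
 \log\det W^*W=2D_\zeta(a,b)+\log\det R_a+\log\det R_b=2D_\zeta(a,b)-L(a)-L(b).
$$
Since $|1+\zeta|^2=2(1+\kappa)$ and $\tr R_aR_b$ is real, the second one gives
$$
 \tr W^*W=\frac2{1+\kappa}\tr\left(s_a^2c_b^2+c_a^2s_b^2+\frac\kappa2R_aR_b\right)
 =\frac{\tr(1-T_aT_b+\kappa R_aR_b)}{1+\kappa}.
$$
It remains to use $\log\det W^*W\le\tr W^*W-N$ and
$$
 \tr R_aR_b\le\frac12\tr(R_a^2+R_b^2)=N-\frac12\tr(T_a^2+T_b^2). \qedhere
$$
\end{proof}

The third lemma links the first two. Its proof starts by centering a distribution with a
congruence, as is done for Tyler's estimator of scatter \cite{T}. The weights $\nu_{\lambda\mu}$
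below are familiar from the work of Nussbaum and Szko\l a \cite{NS}.

\begin{lemma}\label{l3}
Let $C_0$ be a random positive definite matrix with finitely many values. There is a non-random
invertible matrix $h$ such that $C=hC_0h^*$ satisfies
$$
 \E L(C)\le2\,\E k(C,C').
$$
\end{lemma}

\begin{proof}
We have $L(a)\ge\log\max\{\|a\|,\|a^{-1}\|\}-\log2$, where $\|\cdot\|$ is the operator norm. Hence
the continuous function $h\mapsto\E L(hC_0h^*)$ tends to infinity with $\|h\|+\|h^{-1}\|$. Let $h$
be a point of minimum. For Hermitian $u$,
$$
 \frac d{d\varepsilon}L(e^{\varepsilon u}ae^{\varepsilon u})\Big|_{\varepsilon=0}
 =\tr\left(a^{-1}T_a(ua+au)\right)=2\tr(uT_a).
$$
Therefore
\begin{equation}\label{e4}
 \E T_C=0 .
\end{equation}

Next, put $\psi(\lambda)=(\log\cosh\lambda)/\tanh\lambda$, with $\psi(0)=0$. We claim that for all
real $\lambda,\mu$
\begin{equation}\label{e5}
 4\log\cosh\frac{\lambda-\mu}2\ge(\tanh\lambda-\tanh\mu)\,(\psi(\lambda)-\psi(\mu)).
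\end{equation}
We may assume that $\lambda\ge\mu$. For any such pair,
\begin{equation}\label{e6}
 \tanh\lambda-\tanh\mu=\frac{2\sinh(\lambda-\mu)}{\cosh(\lambda-\mu)+\cosh(\lambda+\mu)}
 \le2\tanh\frac{\lambda-\mu}2 .
\end{equation}
For $0\le r\le1$ let $\lambda_r=\artanh(r\tanh\lambda)$ and $\mu_r=\artanh(r\tanh\mu)$. Denoting
the derivative in $r$ by a dot, we have
$$
 \dot\lambda_r=\frac{\tanh\lambda}{1-r^2\tanh^2\lambda},\qquad
 \int_0^1r\dot\lambda_r\,dr=\psi(\lambda),
$$
and similarly for $\mu$. In particular $\lambda_r\ge\mu_r$ and $\dot\lambda_r\ge\dot\mu_r$.
By (\ref{e6}) applied to $\lambda_r,\mu_r$,
\begin{align*}
 \frac d{dr}\,4\log\cosh\frac{\lambda_r-\mu_r}2
 &=2\tanh\left(\frac{\lambda_r-\mu_r}2\right)(\dot\lambda_r-\dot\mu_r)\\
 &\ge(\tanh\lambda-\tanh\mu)\,r\,(\dot\lambda_r-\dot\mu_r).
\end{align*}
Integration over $[0,1]$ proves (\ref{e5}).

Now let $\log a=\sum\lambda P_\lambda$ and $\log b=\sum\mu Q_\mu$ be spectral decompositions, and
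let $\nu_{\lambda\mu}=\tr(P_\lambda Q_\mu)\ge0$. For any functions $f,g$,
$$
 \tr\left(f(\log a)\,g(\log b)\right)=\sum_{\lambda,\mu}f(\lambda)g(\mu)\,\nu_{\lambda\mu}.
$$
Together with Frullani's formula, this yields
$$
 k(a,b)=\frac12\sum_{\lambda,\mu}\nu_{\lambda\mu}\int_0^\infty
 \left(e^{-te^\lambda}-e^{-te^\mu}\right)^2\frac{dt}t
 =\sum_{\lambda,\mu}\nu_{\lambda\mu}\log\cosh\frac{\lambda-\mu}2 .
$$
Summing (\ref{e5}) with the weights $\nu_{\lambda\mu}$, we obtain
$$
 4k(a,b)\ge L(a)+L(b)-\tr\left(T_a\,\psi(\log b)\right)-\tr\left(\psi(\log a)\,T_b\right).
$$
Substitute $a=C$ and $b=C'$. By independence and (\ref{e4}), the last two terms have zero
expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: positive definite matrices.} Let $A,B$ be independent random positive definite
matrices with finitely many values. Let the law of $C$ be the average of their laws. Apply to all
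three the congruence provided by Lemma \ref{l3}, and keep the same notation. Expanding the squares,
we get
$$
 \E k(A,B)-\E k(C,C')=\frac12\,\|\E\Phi(A)-\E\Phi(B)\|^2\ge0 .
$$
Hence Lemmas \ref{l3} and \ref{l1} give
\begin{equation}\label{e7}
 \E L(A)+\E L(B)=2\,\E L(C)\le4\,\E k(C,C')\le4\,\E k(A,B)\le4\,\E D_1(A,B).
\end{equation}
On the other hand, by Lemma \ref{l2} with $\zeta=i$,
\begin{equation}\label{e8}
 \E D_i(A,A')\le\E L(A)-\frac12\tr(\E T_A)^2\le\E L(A),
\end{equation}
and likewise for $B$. Therefore
\begin{equation}\label{e9}
 \E D_i(A,A')+\E D_i(B,B')\le4\,\E D_1(A,B).
\end{equation}
Since $D_\zeta$ is invariant under congruences, (\ref{e9}) holds for the original $A$ and $B$.

\emph{Step 2: arbitrary matrices.} With a square complex matrix $x$ we associate
$$
 g_x=\begin{pmatrix}1&0\\2x&1\end{pmatrix},\qquad
 a_x=g_xg_x^*=\begin{pmatrix}1&2x^*\\2x&1+4xx^*\end{pmatrix}.
$$
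Then $a_x$ is positive definite and $\det a_x=1$. The congruence by $g_{-y}$ takes $(a_x,a_y)$ to
$(a_w,1)$, where $w=x-y$. Taking a Schur complement, we find
$$
 \det(a_w+\zeta)=\det\left((1+\zeta)^2+4\zeta ww^*\right).
$$
Since $4\zeta/(1+\zeta)^2=2/(1+\Re\zeta)$, it follows that
\begin{equation}\label{e10}
 D_\zeta(a_x,a_y)=\log\det\left(1+\frac2{1+\Re\zeta}\,|x-y|^2\right).
\end{equation}
Apply (\ref{e9}) to $A=a_{\sqrt tX}$ and $B=a_{\sqrt tY}$. For every $t>0$ we get
\begin{multline}\label{e11}
 \E\log\det\left(1+2t|X-X'|^2\right)+\E\log\det\left(1+2t|Y-Y'|^2\right)\\
 \le4\,\E\log\det\left(1+t|X-Y|^2\right).
\end{multline}
So far $X$ and $Y$ have finitely many values. Uniform approximation extends (\ref{e11}) to bounded
random matrices. In the general case, condition on $\|X\|\le M$ and $\|Y\|\le M$, let $M\to\infty$,
and use monotone convergence.

\emph{Step 3: powers.} For $0<\alpha<2$ there is $c_\alpha>0$ such that
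\begin{equation}\label{e12}
 \lambda^{\alpha/2}=c_\alpha\int_0^\infty\log(1+t\lambda)\,t^{-1-\alpha/2}dt,\qquad\lambda\ge0 .
\end{equation}
Integrating (\ref{e11}) accordingly, we arrive at
$$
 2^{\alpha/2}\left(\E\|X-X'\|_\alpha^\alpha+\E\|Y-Y'\|_\alpha^\alpha\right)
 \le4\,\E\|X-Y\|_\alpha^\alpha .
$$
For $\alpha=2$, divide (\ref{e11}) by $t$ and let $t\downarrow0$. To pass from matrices to
$S_\alpha$, note that $\|P_nxP_n\|_\alpha\uparrow\|x\|_\alpha$, where $P_n$ is the projection onto
the first $n$ coordinates.

\emph{Step 4: sharpness.} As in \cite{BRS,NO}, the example is built from anticommuting matrices.
For later use we attach it to an arbitrary graph with vertices $1,\dots,v$. Let
$\gamma_j=\tau_{j1}\otimes\dots\otimes\tau_{jv}$, where
\begin{itemize}
\item $\tau_{jj}=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$;
\item $\tau_{jl}=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ if $l<j$ and $l$ is not
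adjacent to $j$;
\item $\tau_{jl}$ is the identity of order two otherwise.
\end{itemize}
These are real symmetric involutions of order $N=2^v$, with $\tr\gamma_j=0$ and
$\tr\gamma_j\gamma_l=0$ for $j\ne l$. If $j\ne l$ are not adjacent, then $\gamma_j$ and $\gamma_l$
anticommute, so $|\gamma_j-\gamma_l|^2=2$. If they are adjacent, then $\gamma_j$ and $\gamma_l$
commute. In that case $|\gamma_j-\gamma_l|^2=2-2\gamma_j\gamma_l$ has the eigenvalues $0$ and $4$,
each of multiplicity $N/2$.

Take the complete bipartite graph $K_{m,m}$, and let $X$ and $Y$ be uniformly distributed on the
matrices attached to its two sides. Then
\begin{equation}\label{e13}
\begin{gathered}
 \E\|X-X'\|_\alpha^\alpha=\E\|Y-Y'\|_\alpha^\alpha=\left(1-\tfrac1m\right)2^{\alpha/2}N,\\
 \E\|X-Y\|_\alpha^\alpha=2^{\alpha-1}N .
\end{gathered}
\end{equation}
Letting $m\to\infty$ gives $r_\alpha\ge2^{2-\alpha/2}$.
\end{proof}

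\section{Further extensions and counterexamples}

For $\alpha\ge2$ the best constant in (\ref{e3}) is $2^{\alpha-1}$. The upper bound is contained in
\cite[Theorem 1.5]{NO}, and it is attained when $X$ is a random sign and $Y=0$. With
Theorem \ref{t1}, the value of $r_\alpha$ is thus known for every $\alpha>0$.

Let us return to (\ref{e1}). If $X,Y$ are i.i.d.\ in $S_\alpha$ and $0<\alpha\le2$, then
Theorem \ref{t1} applied to $X$ and $-Y$ gives
\begin{equation}\label{e14}
 \E\|X-Y\|_\alpha^\alpha\le2^{1-\alpha/2}\,\E\|X+Y\|_\alpha^\alpha .
\end{equation}
We have not determined the best constant in this special case, but it exceeds one for every
$\alpha<2$. Indeed, take $X,Y$ from (\ref{e13}) with $m$ so large that
$$
 \delta:=\E\|X-X'\|_\alpha^\alpha+\E\|Y-Y'\|_\alpha^\alpha-2\,\E\|X-Y\|_\alpha^\alpha>0 .
$$
For a scalar $M>0$, let $Z$ equal $M+X$ or $-M-Y$ according to an independent fair coin. If $u$ is
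a fixed symmetric matrix of trace zero, then
$\|2M+u\|_\alpha^\alpha=N(2M)^\alpha+O(M^{\alpha-2})$ as $M\to\infty$. Hence
$$
 \E\|Z-Z'\|_\alpha^\alpha-\E\|Z+Z'\|_\alpha^\alpha=\frac\delta4+O(M^{\alpha-2}),
$$
which is positive for large $M$.
\medskip

As in \cite{LT}, powers can be replaced by more general functions. The \emph{Thorin--Bernstein
functions} vanishing at zero are those of the form
\begin{equation}\label{e15}
 G(\lambda)=b\lambda+\int_0^\infty\log(1+t\lambda)\,\sigma(dt),
\end{equation}
where $b\ge0$ and $\sigma$ is a positive measure on $(0,\infty)$ that integrates $\log(1+t)$; see
\cite[Chapter 8]{SSV}.

\begin{theorem}\label{t2}
Let $G$ be of the form $(\ref{e15})$. For independent random square matrices $X,Y$ of the same
order,
$$
 \E\tr G\left(2|X-X'|^2\right)+\E\tr G\left(2|Y-Y'|^2\right)\le4\,\E\tr G\left(|X-Y|^2\right).
$$
For each $G\ne0$, the constant $4$ is the least one valid in all dimensions.
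\end{theorem}

\begin{proof}
Integrate (\ref{e11}) with respect to $\sigma$, and use Theorem \ref{t1} with $\alpha=2$ for the
linear term. In the example of Step 4, the two sides equal $2(1-1/m)NG(4)$ and $2NG(4)$.
\end{proof}

The constant of Theorem \ref{t1} was approached by distributions with more and more atoms. The
parameter $\zeta$ allows us to find the exact inequality for two samples of given sizes. Below,
$\Ave$ denotes the arithmetic mean. The \emph{distortion} of an injective map between metric spaces
is the product of its Lipschitz constant and that of its inverse.

\begin{theorem}\label{t3}
Let $0<\alpha\le2$ and $m,n\ge2$. For all $x_1,\dots,x_m,y_1,\dots,y_n\in S_\alpha$,
\begin{multline*}
 \left(1-\frac1m\right)^{\alpha/2}\Ave_{j\ne l}\|x_j-x_l\|_\alpha^\alpha
 +\left(1-\frac1n\right)^{\alpha/2}\Ave_{j\ne l}\|y_j-y_l\|_\alpha^\alpha\\
 \le2^{2-\alpha/2}\Ave_{j,l}\|x_j-y_l\|_\alpha^\alpha ,
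\end{multline*}
and equality holds for some distinct points. If $1\le\alpha\le2$, then the least distortion of an
embedding of $K_{n,n}$, with its graph metric, into $S_\alpha$ equals
$$
 2^{3/2-1/\alpha}\sqrt{1-1/n}.
$$
\end{theorem}

\begin{proof}
As before, it suffices to consider matrices. Let $a_1,\dots,a_m$ be positive definite, and choose
$\zeta$ with $\kappa=\Re\zeta=1/(m-1)$. Then
$$
 \sum_{j\ne l}\tr\left(T_{a_j}T_{a_l}+\frac\kappa2(T_{a_j}^2+T_{a_l}^2)\right)
 =\tr\Big(\sum_jT_{a_j}\Big)^2\ge0 .
$$
So Lemma \ref{l2} gives
$$
 \Ave_{j\ne l}D_\zeta(a_j,a_l)\le\Ave_jL(a_j).
$$
Use this bound, and its analogue for $n$ points, in place of (\ref{e8}). Since
$2/(1+\kappa)=2(1-1/m)$, formulas (\ref{e7}) and (\ref{e10}) yield
\begin{multline*}
 \Ave_{j\ne l}\log\det\left(1+2t(1-\tfrac1m)|x_j-x_l|^2\right)\\
 +\Ave_{j\ne l}\log\det\left(1+2t(1-\tfrac1n)|y_j-y_l|^2\right)
 \le4\Ave_{j,l}\log\det\left(1+t|x_j-y_l|^2\right).
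\end{multline*}
The inequality follows as in Step 3.

For equality, let $\gamma_1,\dots,\gamma_m$ be the matrices attached to the first side of
$K_{m,n}$, and put
$$
 x_j=\sqrt{\frac m{m-1}}\left(\gamma_j-\frac{\gamma_1+\dots+\gamma_m}m\right).
$$
Define $y_l$ from the second side in the same way. Then $x_j^2=y_l^2=1$, the matrices $x_j$ and
$y_l$ commute, and $\tr x_jy_l=0$. Thus $\|x_j-y_l\|_\alpha^\alpha=2^{\alpha-1}N$. Moreover,
$|x_j-x_l|^2=2m/(m-1)$ and $|y_j-y_l|^2=2n/(n-1)$ for $j\ne l$. Both sides of the inequality equal
$2^{1+\alpha/2}N$.

Finally, scale an embedding of $K_{n,n}$ with distortion $\Delta$ so that edges have length at most
$\Delta$, while distinct vertices of the same side are at distance at least $2$. The inequality
gives
$$
 2^{1+\alpha}(1-1/n)^{\alpha/2}\le2^{2-\alpha/2}\Delta^\alpha,
$$
which is the required lower bound. For $\alpha\ge1$ this bound is at least one, and the points
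above attain it.
\end{proof}

In particular, the distortion of $K_{n,n}$ in the trace class is $\sqrt{2-2/n}$.
\medskip

By (\ref{e13}), for $\alpha<2$ there is no fractional Brownian motion indexed by $S_\alpha$, that
is, no centered Gaussian process with increments of variance $\|x-y\|_\alpha^\alpha$. Such a process
would force $r_\alpha=2$. The last theorem shows how close one can come to it on average.

\begin{theorem}\label{t4}
Let $G$ be of the form $(\ref{e15})$, or let $G(\lambda)=\mathbf 1_{\{\lambda>0\}}$.

{\rm(a)} Let $Z$ be a random square matrix with finitely many values. There is a centered Gaussian
process $(\xi_x)$, indexed by all matrices of the same order and independent of $(Z,Z')$, such that
\begin{align*}
 \E(\xi_x-\xi_y)^2&\le\tr G\left(|x-y|^2\right)\quad\text{for all }x,y,\\
 \E(\xi_Z-\xi_{Z'})^2&\ge\tfrac12\,\E\tr G\left(2|Z-Z'|^2\right).
\end{align*}

{\rm(b)} Let $(\eta_n)$ be a stationary reversible Markov chain on a finite set, whose transition
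matrix has second largest eigenvalue $\rho<1$. For every function $f$ from this set to square
matrices of a given order,
$$
 \E\tr G\left(2|f(\eta_0)-f(\eta_0')|^2\right)
 \le\frac2{1-\rho}\,\E\tr G\left(|f(\eta_0)-f(\eta_1)|^2\right).
$$

For each $G\ne0$, the constants $\frac12$ in {\rm(a)} and $2$ in {\rm(b)} are the best ones valid
in this generality.
\end{theorem}

\begin{proof}
(a) First let $G(\lambda)=\log(1+t\lambda)$. Take $h$ from Lemma \ref{l3} with $C_0=a_{\sqrt tZ}$,
and put $b_x=ha_{\sqrt tx}h^*$. Let $\xi$ have covariance
$$
 \langle\Phi(b_x)-\Phi(b_0),\,\Phi(b_y)-\Phi(b_0)\rangle ,
$$
so that $\xi_0=0$ and $\E(\xi_x-\xi_y)^2=k(b_x,b_y)$. The first property follows from
Lemma \ref{l1} and (\ref{e10}). The second follows from Lemma \ref{l3}, (\ref{e8}) and (\ref{e10}).

For a finite positive combination of such functions, add independent processes. Every $G$ in the
statement is a pointwise limit of these combinations; for the indicator, use
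$\log(1+t\lambda)/\log t$ with $t\to\infty$. The corresponding covariances are pointwise bounded,
so by Tychonoff's theorem they have a cluster point. It is again a covariance. Both properties pass
to the limit, since each inequality involves finitely many indices.

(b) Take $\xi$ from (a) with $Z=f(\eta_0)$, independent of the chain. Every real function $g$
satisfies the Poincar\'e inequality
$$
 (1-\rho)\,\E(g(\eta_0)-g(\eta_0'))^2\le\E(g(\eta_0)-g(\eta_1))^2 .
$$
Apply it to $g(j)=\xi_{f(j)}$ and average over $\xi$.

For sharpness, consider the simple random walk on the incidence graph of a projective plane of
prime order $q$. This graph has $2(q^2+q+1)$ vertices, degree $q+1$, and $\rho=\sqrt q/(q+1)$. Let
$f(j)=\gamma_j$ be the matrices of Step 4. As $q\to\infty$, two independent vertices are distinct
and non-adjacent with probability $1-o(1)$. So the expectation on the left in (b) is
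$(1-o(1))NG(4)$, while the one on the right is $NG(4)/2$. Since $\rho\to0$, the constant in (b) is
optimal. A better constant in (a) would improve (b), so that constant is optimal too.
\end{proof}

For $G(\lambda)=\lambda^{\alpha/2}$ with $0<\alpha\le2$, part (b) reads
$$
 \E\|f(\eta_0)-f(\eta_0')\|_\alpha^\alpha
 \le\frac{2^{1-\alpha/2}}{1-\rho}\,\E\|f(\eta_0)-f(\eta_1)\|_\alpha^\alpha .
$$
The indicator gives the same inequality for $\alpha=0$, with $\|x\|_0^0$ understood as the rank of
$x$. Spectral gap inequalities for Schatten norms, without sharp constants, are known from
Matou\v sek's extrapolation argument \cite{M} and Ricard's estimates for the noncommutative Mazur
map \cite{R}; see \cite{ANNRW}. In the terminology of \cite{N}, part (a) concerns the quadratic
average distortion of the metric $\|x-y\|_\alpha^{\alpha/2}$ into Hilbert space. It shows that the
supremum of this distortion over finitely supported measures on matrices is exactly
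$2^{(2-\alpha)/4}$.

\end{document}
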